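\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\dnni}{d_{nni}}
\newcommand{\dst}{d_{st}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wt}{{\sf wt}}
\newcommand{\fvs}{{\sf fvs}}

\title{Exact and Approximate Computation of Nearest Neighbor Interchange Distances for Small TBR-Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d$ be the nni-distance of two unweighted phylogenies on $n$ taxa, and let $k$ be their tree bisection and reconnection (TBR) distance. We always have $k\le d$, and $d$ can be linear in $n$ when $k=1$. We compute $d$ exactly in time $O(n)+2^{O(k\log k)}$, and in time $O(\log n)+2^{O(k\log k)}$ on a CRCW-PRAM with $O(n)$ processors. Up to an error of $O(k^2\log k)$, the distance equals the number of non-shared edges plus the minimum weight of a feedback vertex set in an explicit digraph.

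We also construct, in polynomial time, a sequence of $2d+O(k\log k)$ nni-operations. Assuming the Unique Games Conjecture, for which a proof appeared in a 2026 preprint, the guarantee $(2-\varepsilon)d+k^{O(1)}$ is NP-hard to achieve. Finally, we show that the linear-cost subtree-transfer distance of weighted phylogenies is NP-hard for distinct leaf labels. Under the Small Set Expansion Hypothesis it is NP-hard to approximate within $2-\varepsilon$, which matches the ratio $2$ of DasGupta et al.\ (1999).
\end{abstract}

\section{Introduction}

A \emph{phylogeny} describes the descent of a set of taxa by a tree whose leaves are the taxa. Different genes or different reconstruction methods often produce different trees for the same taxa. Their disagreement can be measured by counting rearrangements.

The most local rearrangement is the \emph{nearest neighbor interchange} (nni) of Robinson \cite{Rob71}, which exchanges two subtrees across one edge. A much more powerful one is \emph{tree bisection and reconnection} (TBR), which deletes an edge and joins the two parts anywhere. A horizontal gene transfer or a misplaced clade is a single TBR-operation, however far the subtree has moved. A few such events therefore give trees of small TBR-distance, while the nni-distance, which also records how far subtrees travel, may be large. We study how well the nni-distance can be computed in this situation.

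\subsection{Previous Results}

Li, Tromp and Zhang \cite{LTZ96} approximated the unweighted nni-distance within $\log n+O(1)$. DasGupta et al.\ \cite{DHJ00} proved NP-hardness and obtained the ratio $O(\log n)$ for weighted trees. Gast and Hauptmann \cite{GH12} gave a parallel version of the latter algorithm. They asked whether the problem is APX-hard and whether the ratio can be improved. The exact algorithm of \cite{DHJ99} takes time exponential in the nni-distance itself.

Allen and Steel \cite{AS01} showed that the TBR-distance is fixed-parameter tractable by shrinking common subtrees and common chains. They also observed that shortening chains does not preserve the nni-distance. For the hybridization number, Bordewich and Semple \cite{BS07} handled the same obstacle by putting weights on shortened chains, and Kelk et al.\ \cite{KIL12} used long chains to relate that number to directed feedback vertex sets. We use both ideas.

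The closest precedent for our distance formula is due to Cunha, Kuipers and Lopes \cite{CKL25}. They study a generalized interchange on mutation trees, whose internal nodes carry labels. They express its distance as the number of changed clusters plus the feedback vertex number of a conflict digraph, and they obtain a $2$-approximation and APX-hardness results in that model. Such a formula cannot hold for phylogenies without an error term, since their nni-distance can be of order $n\log n$ \cite{LTZ96}.

The \emph{linear-cost subtree-transfer distance} coincides with the nni-distance on unweighted trees. On weighted trees it has a $2$-approximation \cite{DHJ99}. To our knowledge, NP-hardness of the weighted problem has been shown only when leaf labels may repeat \cite{DHJ99,HKL02}.

\subsection{Our Work}

Let $d$ and $k$ be the nni- and TBR-distance of two unweighted phylogenies on $n$ taxa, and let $b$ be the number of edges of one tree that are not shared with the other. We prove the following.
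\begin{enumerate}
\item The nni-distance is fixed-parameter tractable in $k$ (Theorem \ref{thm:exact}). The algorithm is polynomial for $k=O(\log n/\log\log n)$. For fixed $k$ it takes linear time, or $O(\log n)$ time on $O(n)$ processors.
\item We have $d=b+\tau\pm O(k^2\log k)$, where $\tau$ is the minimum weight of a feedback vertex set in a digraph on $O(k)$ vertices. Moreover $d\le 2b+O(k\log k)$, which gives an approximation algorithm with guarantee $2d+O(k\log k)$ (Theorem \ref{thm:approx}).
\item Under the Unique Games Conjecture (UGC) it is NP-hard to improve the factor $2$ in this guarantee, even if any polynomial in $k$ is allowed as the additive term (Theorem \ref{thm:hard} and Corollary \ref{cor:two}). A proof of the UGC is given in the preprint \cite{OAI26}. Without the UGC, every ratio below $4-2\sqrt2$ is NP-hard.
\item The weighted linear-cost subtree-transfer distance is NP-hard for distinct leaf labels. Under the Small Set Expansion Hypothesis (SSEH) of \cite{RS10}, every ratio below $2$ is NP-hard (Theorem \ref{thm:st}).
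\end{enumerate}

The first three results rest on an exact identity. Each additional taxon in a common chain costs $0$, $1$ or $2$ operations, and its price can be read off from what happens to a single representative of the chain. The identity holds for unrestricted nni-sequences. This matters because a shortest sequence may have to destroy edges that both trees share \cite{LTZ96}.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:comp} proves the identity and derives the algorithms. Section \ref{sec:hard} contains the hardness results.

\section{Preliminaries}\label{sec:prelim}

A \emph{phylogeny} on a set $S$ of $n$ taxa is an unrooted tree with leaf set $S$ whose internal nodes have degree $3$. Phylogenies are unweighted except in Section \ref{sec:st}. We write $p(x)$ for the node adjacent to the taxon $x$. Two taxa $x,y$ with $p(x)=p(y)$ form a \emph{cherry}. When a taxon $x$ is deleted, $p(x)$ is suppressed. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

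For $\emptyset\ne X\subsetneq S$, let $[X]$ be the \emph{split} $\{X,S\setminus X\}$. Each edge induces a split. Two splits are \emph{compatible} if a part of one is contained in a part of the other. A phylogeny is determined by its splits, and a set of splits occurs in some phylogeny if and only if its members are pairwise compatible \cite{Bun71}.

\begin{Def}
The \emph{corners} of an internal edge are the taxon sets $A,B,C,D$ of the four subtrees attached to its ends, named so that the edge induces $[A\cup B]$. An \emph{nni-operation} on this edge replaces $[A\cup B]$ by $[A\cup C]$ or $[A\cup D]$ and keeps all other splits. It \emph{touches} a taxon $x$ if $\{x\}$ is a corner. The distance $\dnni(T_1,T_2)$ is the least number of operations transforming $T_1$ into $T_2$.
\end{Def}

The two branches at $p(x)$ other than $x$ divide $S\setminus\{x\}$ into two sets, the \emph{sides} of $x$. A partition $\{U,V\}$ of $S\setminus\{x\}$ is the pair of sides of $x$ exactly if the tree contains $[U]$ and $[V]$. An operation changes the sides of $x$ if and only if it touches $x$. In that case its corners can be named $\{x\},B,C,D$ so that the change is
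\begin{equation}\label{eq:sides}
\{B,\ C\cup D\}\ \longrightarrow\ \{C,\ B\cup D\}.
\end{equation}

An edge of one of $T_1,T_2$ is \emph{good} if its split occurs in the other tree, and \emph{bad} otherwise. Let $b$ be the number of bad edges of $T_1$. Each operation removes one split, so $b\le\dnni(T_1,T_2)$.

\begin{Def}
An \emph{agreement forest} of $T_1,T_2$ is a partition of $S$ such that both trees have the same restriction to each block, and the subtrees spanned by the blocks are node-disjoint in each tree. The \emph{TBR-distance} $k$ is the least number of blocks in an agreement forest, minus one.
\end{Def}

By \cite{AS01}, $k$ is the least number of TBR-operations between the trees, so $k\le\dnni(T_1,T_2)$. Deleting taxa does not increase $k$. Our algorithms do not need to know $k$. We assume $T_1\neq T_2$, so that $k\ge1$.

\subsection{Basic Transformations}

The approximation algorithms of \cite{LTZ96,DHJ00} cut both trees at the good edges and sort each piece separately. This gives the following bound.

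\begin{Lem}[\cite{LTZ96,DHJ00}]\label{lem:sort}
Let $f(s)=c_0s\lceil\log s\rceil$ for a suitable integer constant $c_0$. Any two phylogenies on $s$ taxa can be connected, in polynomial time, by at most $f(s)$ operations, none of which removes a split common to the two.
\end{Lem}

\begin{Lem}\label{lem:delete}
Delete a taxon $y$ from every tree of an nni-sequence. Then the operations touching $y$ disappear, and every other operation remains an nni-operation, with $y$ removed from its corner. If $y$ belongs to a common cherry of $T_1$ and $T_2$, deleting it preserves their nni-distance.
\end{Lem}
\begin{proof}
If $\{y\}$ is a corner, the trees before and after the operation both become the other three subtrees joined at one node. Otherwise all four corners stay nonempty. In particular, deletion does not increase the distance. If $\{x,y\}$ is a common cherry, any sequence for the smaller trees can be run with this cherry in place of $x$.
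\end{proof}

By repeated use of Lemma \ref{lem:delete}, we may replace each maximal common pendant subtree by one of its taxa. The resulting \emph{reduced} pair has no common cherry, and it has the same values of $\dnni$ and $b$.

\section{Computation of the nni-Distance}\label{sec:comp}

\begin{Def}
A taxon $x$ is a \emph{link} of $(T_1,T_2)$ if there are taxa $u,v$, called \emph{neighbors} of $x$, such that $p(u),p(x),p(v)$ is a path on three distinct nodes in both trees. Two links $x,y$ are \emph{adjacent} if $p(x)$ and $p(y)$ are adjacent. A \emph{chain} is a sequence of distinct links in which consecutive ones are adjacent.
\end{Def}

In both trees, each side of a link has at least two taxa and contains exactly one of the two neighbors. A link $y$ is the only taxon at $p(y)$. So if links $x,y$ are adjacent in one tree, then $y$ belongs to every choice of neighbors of $x$, and they are adjacent in the other tree too. It follows that the maximal chains partition the links.

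When a link $y$ is deleted, every other link remains a link. Indeed, a link that had $y$ as a neighbor can use the other neighbor of $y$ instead.

\subsection{Contracting Chains}

For an nni-sequence $\N$ and a taxon $x$, put
\[
c_\N(x)=\min\{2,\ \text{number of operations of $\N$ that touch $x$}\}.
\]

\begin{Lem}\label{lem:once}
Let $\N$ transform $T_1$ into $T_2$, and let $x$ be a link with neighbors $u,v$.
\begin{enumerate}
\item[(a)] If $c_\N(x)\le1$, then $x$ is in no cherry of any tree of the sequence.
\item[(b)] Let $c_\N(x)=1$, and name the corners of the operation touching $x$ as in \eqref{eq:sides}. Then $|B|,|C|\ge2$, one of $u,v$ lies in $B$, and the other lies in $C$. This operation touches no other link $z$ with $c_\N(z)=1$.
\end{enumerate}
\end{Lem}
\begin{proof}
If $c_\N(x)\le 1$, the sides of $x$ are always those in $T_1$ or those in $T_2$. All of them have at least two taxa. This gives (a) and $|B|,|C|\ge2$. Both partitions in \eqref{eq:sides} separate $u$ from $v$, so each of $B$ and $C$ contains exactly one of them.

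Suppose that the operation touches another link $z$ with $c_\N(z)=1$. Then $D=\{z\}$. In $T_1$, the sides of $x$ are $B$ and $C\cup\{z\}$, and the sides of $z$ are $C$ and $B\cup\{x\}$. Hence $x$ and $z$ are adjacent, which forces $z\in\{u,v\}\subseteq B\cup C$. This is a contradiction.
\end{proof}

Let $\lambda$ assign nonnegative weights to the taxa, with $\lambda(z)=0$ unless $z$ is a link. Define
\[
\Phi(T_1,T_2,\lambda)=\min_{\N}\Big(|\N|+\sum_z\lambda(z)\,c_\N(z)\Big),
\]
where $\N$ ranges over all nni-sequences from $T_1$ to $T_2$. For $\lambda=0$ this is the nni-distance. The next lemma is the central step.

\begin{Lem}\label{lem:merge}
Let $x,y$ be adjacent links, and let $T_1',T_2'$ arise by deleting $y$. Put $\lambda'(x)=\lambda(x)+\lambda(y)+1$, and $\lambda'(z)=\lambda(z)$ for the other remaining taxa. Then
\[
\Phi(T_1,T_2,\lambda)=\Phi(T_1',T_2',\lambda').
\]
\end{Lem}
\begin{proof}
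\emph{The inequality $\ge$.} Let $\N$ be optimal for the left side. Deleting $x$ instead of $y$ gives the same pair of trees up to the name of the surviving taxon. We may therefore assume $c_\N(x)\le c_\N(y)$. Let $\N'$ arise from $\N$ by deleting $y$. Lemma \ref{lem:delete} gives $|\N'|\le|\N|-c_\N(y)$.

We claim that $c_{\N'}(z)\le c_\N(z)$ for every link $z\ne y$. This is clear if $c_\N(z)=2$. An additional touch of $z$ can only come from a corner $\{y,z\}$ in $\N$. Such a corner is a cherry, so Lemma \ref{lem:once}(a) excludes it when $c_\N(z)\le1$. The inequality now follows from
\[
-c_\N(y)+\big(\lambda(x)+\lambda(y)+1\big)c_\N(x)\ \le\ \lambda(x)c_\N(x)+\lambda(y)c_\N(y).
\]

\emph{The inequality $\le$.} Let $\N'$ transform $T_1'$ into $T_2'$, and put $c=c_{\N'}(x)$. It suffices to construct a sequence $\N$ from $T_1$ to $T_2$ with
\[
|\N|=|\N'|+c,\qquad c_\N(x),c_\N(y)\le c,\qquad c_\N(z)\le c_{\N'}(z)\ \text{ for all other links $z$.}
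\]
Choose $u,v$ so that $p(u),p(x),p(y),p(v)$ is a path in both $T_1$ and $T_2$. Then $u,v$ are neighbors of $x$ in the smaller pair.

Suppose that $c=2$. One operation on the edge between $p(x)$ and $p(y)$ makes $\{x,y\}$ a cherry. Run $\N'$ with this cherry in place of $x$, and open the cherry by one last operation to obtain $T_2$. The two extra operations touch only $x$ and $y$, so all requirements hold.

Suppose that $c\le1$. In every tree of $\N'$, subdivide the edge leading from $p(x)$ into the side that contains $v$, and attach $y$ there. The first and last tree become $T_1$ and $T_2$. An operation that does not touch $x$ carries over, with $y$ added to the corner containing $x$, and it touches the same taxa as before. This settles the case $c=0$.

If $c=1$, one operation with corners $\{x\},B,C,D$ remains to be replaced. By Lemma \ref{lem:once}(b), $v$ lies in $B$ or in $C$. Hence $x$ and $y$ hang off the path from $B$ to $C$ in the same order before and after this step. Call this order $x',y'$. The subtrees along the path have to change from $B,x',y',D,C$ to $B,D,x',y',C$. Two operations achieve this, with corners
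\[
\{y'\},\ B\cup\{x'\},\ C,\ D\qquad\text{and}\qquad\{x'\},\ B,\ C\cup\{y'\},\ D.
\]
They touch each of $x,y$ once. Since $|B|,|C|\ge2$, they touch another taxon $z$ only if $D=\{z\}$. If this $z$ is a link, then $c_{\N'}(z)=2$ by Lemma \ref{lem:once}(b), so $c_\N(z)\le c_{\N'}(z)$ still holds.
\end{proof}

\begin{Def}
Given a family of disjoint chains, the \emph{core} $(K_1,K_2)$ is obtained by deleting all but the first taxon of each chain. Let $R$ be the set of these first taxa. For $x\in R$, let $\lambda(x)$ be the number of taxa deleted from its chain. We write $s$ for the number of taxa of the core.
\end{Def}

Starting from zero weights and applying Lemma \ref{lem:merge} once for each deleted taxon, we obtain
\begin{equation}\label{eq:core}
\dnni(T_1,T_2)=\min_{\N:\,K_1\to K_2}\Big(|\N|+\sum_{x\in R}\lambda(x)\,c_\N(x)\Big).
\end{equation}
The proof is constructive. Any sequence on the core expands, in time polynomial in $n$ and its length, to a sequence from $T_1$ to $T_2$ whose length is at most the value in parentheses.

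\subsection{Solving the Core}

\begin{Lem}\label{lem:size}
The core of a reduced pair with respect to all maximal chains has $s=O(k)$ taxa.
\end{Lem}
\begin{proof}
Take an agreement forest with $k+1$ blocks, and let $F_0,\dots,F_k$ be the common restrictions to the blocks. In $T_j$, the blocks span disjoint subdivisions of these trees. Contract each of them to a node. All other nodes have degree $3$, so the resulting tree has at most $k+1$ leaves, at most $2k$ nodes, and fewer than $2k$ edges. Every subdividing node is an end of one of these edges. Hence $T_j$ has fewer than $4k$ subdividing nodes. \emph{Mark} an edge of $F_i$ if it is subdivided in $T_1$ or $T_2$. Fewer than $8k$ edges are marked in total.

Blocks with at most three taxa contain $O(k)$ taxa altogether. In the other $F_i$, following \cite{GH12}, call an internal node an \emph{endnode}, a \emph{pathnode} or a \emph{junction-node} if it is adjacent to two, one or no leaves. Every endnode has a marked leaf edge, since there is no common cherry. So there are fewer than $8k$ endnodes, and even fewer junction-nodes.

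Call a node \emph{special} if it is an endnode, a junction-node, or an end of a marked edge. There are $O(k)$ special nodes. If, in $F_i$, neither $p(x)$ nor any node adjacent to it is special, then $x$ is a link. Thus only $O(k)$ taxa are not links.

The first taxon of a maximal chain has a neighbor that is not a link, and each taxon plays this role for at most two chains. So there are $O(k)$ maximal chains.
\end{proof}

\begin{algorithm}[htb]
\KwIn{Phylogenies $T_1\ne T_2$ on the same taxa.}
\KwOut{$\dnni(T_1,T_2)$.}
Find the good edges and pass to the reduced pair\;
Find the maximal chains and build $K_1,K_2,R,\lambda$\;
Form the digraph of all states $(K,c)$, where $K$ is a phylogeny on the taxa of the core and $c\in\{0,1,2\}^R$. An arc applies one operation to $K$ and raises $c(x)$ by one, up to the value $2$, for each touched $x\in R$\;
Compute the distances ${\sf dist}$ from $(K_1,0)$ by breadth-first search\;
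\Return $\min_c\big({\sf dist}(K_2,c)+\sum_{x\in R}\lambda(x)c(x)\big)$\;
\caption{\textsc{Exact\_Distance}\label{alg:exact}}
\end{algorithm}

\begin{Lem}\label{lem:par}
Steps 1 and 2 of Algorithm \ref{alg:exact} take $O(n)$ sequential time, or $O(\log n)$ time on a CRCW-PRAM with $O(n)$ processors.
\end{Lem}
\begin{proof}
We find the good edges as in Day's algorithm \cite{Day85}. Root both trees at the same leaf and number the other taxa along an Euler tour of $T_1$. For a node of $T_2$, let $X$ be the set of taxa below it, and compute $|X|$, $\min X$ and $\max X$. Then $[X]$ occurs in $T_1$ exactly if the lowest common ancestor of $\min X$ and $\max X$ in $T_1$ has $|X|$ taxa below it.

A pendant subtree is common exactly if all its edges, including the attaching edge, are good. The maximal ones are therefore found by counting the bad edges on both sides of each edge. Being a link is a constant-time test. List ranking gives the maximal chains and their lengths, and prefix sums compact the core. Euler tours, subtree minima and maxima, lowest common ancestors, list ranking and prefix sums all meet the stated bounds \cite{JaJa92}.
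\end{proof}

There are at most $(2s-5)!!\cdot3^s=2^{O(s\log s)}$ states, each with $O(s)$ outgoing arcs. Identity \eqref{eq:core} and Lemmas \ref{lem:size} and \ref{lem:par} now give our first theorem.

\begin{Thm}\label{thm:exact}
The nni-distance of two unweighted phylogenies on $n$ taxa with TBR-distance $k$ can be computed exactly in time $O(n)+2^{O(k\log k)}$, and in time $O(\log n)+2^{O(k\log k)}$ on a CRCW-PRAM with $O(n)$ processors. A shortest nni-sequence can be found in time $n^{O(1)}+2^{O(k\log k)}$.
\end{Thm}

\subsection{Ordering the Chains}

We now determine which chains can be handled simultaneously at price $1$. Consider the core of any family of disjoint chains.

\begin{Def}
A taxon $x\in R$ is \emph{fixed} if it has the same sides in $K_1$ and $K_2$. It is \emph{sliding} if its sides in $K_1$ and $K_2$ are related as in \eqref{eq:sides}, for a partition of the other taxa into nonempty sets $B,C,D$. Otherwise it is \emph{crossed}. Let $\Sigma_j(x)=\{[U],[V]\}$, where $U,V$ are the sides of $x$ in $K_j$.

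The vertices of the \emph{conflict digraph} $H$ are the sliding and crossed taxa, with weights $\lambda$. Every crossed taxon has a loop. For distinct sliding $x,y$ there is an arc $x\to y$ if some split in $\Sigma_1(x)$ is incompatible with some split in $\Sigma_2(y)$. Let $\Lambda$ be the total weight of $H$, and let $\tau$ be the least weight of a \emph{feedback vertex set}, that is, a set whose removal leaves $H$ acyclic.
\end{Def}

\begin{Lem}\label{lem:bad}
We have $\Lambda\le b\le\Lambda+s$.
\end{Lem}
\begin{proof}
Let $x_1,\dots,x_L$ be a chain of the family, and let $x_0,x_{L+1}$ be the outer neighbors of its ends. In $T_j$, the taxa outside the chain form a set $U_j\ni x_0$ at one end and a set $V_j\ni x_{L+1}$ at the other. For $1\le i<L$, the only internal edge of $T_j$ that separates $x_i$ from $x_{i+1}$ induces $[U_j\cup\{x_1,\dots,x_i\}]$. So these $L-1$ edges are all good if $U_1=U_2$, and all bad otherwise.

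Every other chain lies within $U_j$ or within $V_j$. Hence $U_1=U_2$ holds exactly if $x_1$ is fixed. Thus $\Lambda$ counts the bad edges inside chains, and $T_1$ has only $s-3$ further internal edges.
\end{proof}

\begin{Lem}\label{lem:fvs}
We have
\[
\Lambda+\tau\ \le\ \dnni(T_1,T_2)\ \le\ \Lambda+\tau+O(s^2\log s).
\]
Moreover, a sequence of at most $2\Lambda+f(s)$ operations can be found in polynomial time.
\end{Lem}
\begin{proof}
Let $\N$ be any sequence on the core. Every vertex of $H$ is touched, and those touched only once are sliding. By Lemma \ref{lem:once}(b), the latter are touched by distinct operations. Suppose that $y$ is touched before $x$, each only once. The tree just after the operation touching $y$ contains $\Sigma_2(y)$ and $\Sigma_1(x)$, so there is no arc $x\to y$. Hence the vertices with $c_\N=1$ induce an acyclic digraph, and those with $c_\N=2$ form a feedback vertex set. The lower bound follows from \eqref{eq:core}.

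For the upper bounds, let $F$ be any feedback vertex set. Order the other vertices $x_1,\dots,x_m$ so that all arcs among them go forward. They are all sliding. Let $\Sigma_0$ be the union of the sets $\Sigma_1(x)=\Sigma_2(x)$ over the fixed taxa, and put
\[
\Gamma_i=\Sigma_0\cup\bigcup_{j\le i}\Sigma_2(x_j)\cup\bigcup_{j>i}\Sigma_1(x_j),
\qquad
\Delta_i=\Sigma_0\cup\bigcup_{j<i}\Sigma_2(x_j)\cup\bigcup_{j>i}\Sigma_1(x_j).
\]
Since there are no backward arcs, each $\Gamma_i$ is pairwise compatible. The tree $K_1$ contains $\Gamma_0$, and $K_2$ contains $\Gamma_m$.

Fix $i\ge1$, and let $B,C,D$ be the sets belonging to the sliding taxon $x=x_i$. Each split $\sigma\in\Delta_i$ is compatible with $[B\cup\{x\}]\in\Gamma_{i-1}$ and with $[C\cup\{x\}]\in\Gamma_i$. So some part of $\sigma$ lies in a part of the first split, and some part of $\sigma$ lies in a part of the second. These must be the same part of $\sigma$, because a part of the first split and a part of the second never cover all four sets $\{x\},B,C,D$. Therefore one part of $\sigma$ lies within one of these four sets, and $\sigma$ is compatible with $[B]$, $[C]$ and $[D]$.

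Consequently some phylogeny $P_i$ contains $\Delta_i$ together with $[B]$, $[C]$, $[D]$ and $[B\cup\{x\}]$. One operation replaces $[B\cup\{x\}]$ by $[C\cup\{x\}]$ and gives a tree $Q_i$. The removed split is incompatible with the new one, so it does not belong to $\Delta_i$. Thus $P_i$ contains $\Gamma_{i-1}$ and $Q_i$ contains $\Gamma_i$.

Put $Q_0=K_1$ and $P_{m+1}=K_2$. For $0\le i\le m$, connect $Q_i$ to $P_{i+1}$ by Lemma \ref{lem:sort}, which keeps $\Gamma_i$ throughout. In the combined sequence, the sides of a fixed taxon never change, and the sides of $x_i$ change only in the step from $P_i$ to $Q_i$. By \eqref{eq:core},
\[
\dnni(T_1,T_2)\le(m+1)f(s)+m+\Lambda+\lambda(F).
\]
An optimal $F$ gives the first upper bound. Taking all vertices of $H$ for $F$ gives $m=0$ and the second.
\end{proof}

Apply Lemmas \ref{lem:bad} and \ref{lem:fvs} to the maximal chains of the reduced pair. Then $s=O(k)$, and the number $2b+f(s)$ is available after Steps 1 and 2 of Algorithm \ref{alg:exact}. Since $b$ is a lower bound on the distance, we obtain the following.

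\begin{Thm}\label{thm:approx}
For unweighted phylogenies with TBR-distance $k$, the nni-distance $d$ satisfies
\[
|d-(b+\tau)|=O(k^2\log k)\qquad\text{and}\qquad d\le2b+O(k\log k).
\]
A number $\tilde d$ with $d\le\tilde d\le2d+O(k\log k)$ can be computed in $O(\log n)$ time on a CRCW-PRAM with $O(n)$ processors. A sequence of at most $\tilde d$ operations can be found in polynomial time.
\end{Thm}

As $k\le d$, this is in particular an approximation within ratio $O(\log k)$.

\section{Hardness of Approximation}\label{sec:hard}

\subsection{Encoding Digraphs by Chains}

Let $\fvs(G)$ be the least size of a feedback vertex set of the digraph $G$. We use two known results, each valid for every fixed $\delta>0$ and for graphs on $\nu$ vertices.
\begin{itemize}
\item Under the UGC, it is NP-hard to distinguish $\fvs(G)\le\delta\nu$ from $\fvs(G)\ge(1-\delta)\nu$ \cite[Theorem 1.1]{Sve13}. We may assume that $G$ has no loops: in the first case at most $\delta\nu$ vertices have one, and deleting that many changes $\delta$ by at most a factor $1/(1-\delta)$.
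\item It is NP-hard to distinguish undirected graphs of independence number at least $(1-1/\sqrt2-\delta)\nu$ from those of independence number at most $\delta\nu$ \cite{KMS}. Replacing each edge by two opposite arcs, it is NP-hard to distinguish $\fvs(G)\le(1/\sqrt2+\delta)\nu$ from $\fvs(G)\ge(1-\delta)\nu$.
\end{itemize}

\begin{Lem}\label{lem:encode}
Let $G=(V,E)$ be a loopless digraph with $\nu\ge2$ vertices, let $s=5\nu+|E|$, and let $\ell\ge1$. In time polynomial in $s$ and $\ell$ one can construct phylogenies on $n=\ell\nu+s$ taxa with $k<s$, $b\ge\ell\nu$ and
\[
0\le\dnni(T_1,T_2)-\ell\big(\nu+\fvs(G)\big)=O(s^2\log s).
\]
\end{Lem}
\begin{proof}
Put $L=\ell+1$. There is a taxon $z_e$ for each arc $e$, and there are taxa $a_v,a_v',x_{v,0},\dots,x_{v,L+1}$ for each vertex $v$.

To build $T_1$, take for each $v$ a rooted binary tree on $a_v$ and the taxa $z_e$ with $e$ leaving $v$. Above its root put a path carrying $x_{v,0},\dots,x_{v,L+1}$, from bottom to top. Join these $\nu$ subtrees and the taxa $a_v'$ by an arbitrary binary tree.

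To build $T_2$, take for each $v$ a rooted binary tree on $a_v'$ and the taxa $z_e$ with $e$ entering $v$. Above its root put a path carrying $x_{v,L+1},\dots,x_{v,0}$, from bottom to top. Join these subtrees and the taxa $a_v$ arbitrarily.

Each sequence $x_{v,1},\dots,x_{v,L}$ is a chain. These chains and the remaining singletons form an agreement forest with $s$ blocks, so $k<s$. The core of this family has $s$ taxa, and $x_v=x_{v,1}$ has weight $\ell$. One side of $x_v$ in $K_1$, and one side in $K_2$, are respectively
\[
B_v=\{a_v,x_{v,0}\}\cup\{z_e:e\text{ leaves }v\},\qquad
C_v=\{a_v',x_{v,L+1}\}\cup\{z_e:e\text{ enters }v\}.
\]
They are disjoint, since $G$ has no loops, and both miss $a_w$ for $w\ne v$. So $x_v$ is sliding.

Let $v\ne w$, let $X\in\{B_v,B_v\cup\{x_v\}\}$, and let $Y\in\{C_w,C_w\cup\{x_w\}\}$. If $(v,w)\notin E$, then $X$ and $Y$ are disjoint, so $[X]$ and $[Y]$ are compatible. If $e=(v,w)\in E$, then $z_e$ lies in both sets, $a_v$ only in $X$, $a_w'$ only in $Y$, and $a_v'$ in neither. So the splits are incompatible. Hence the conflict digraph is $G$, and Lemmas \ref{lem:bad} and \ref{lem:fvs} finish the proof.
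\end{proof}

For a fixed integer $c\ge1$, choose $\ell=s^{c+3}$. Then $k\le n^{1/c}$, $b\ge n/2$ and
\[
\dnni(T_1,T_2)/n=1+\fvs(G)/\nu\pm o(1).
\]
The two gaps quoted above now give the next theorem.

\begin{Thm}\label{thm:hard}
Fix $0<\varepsilon<1/10$ and an integer $c\ge1$. Consider pairs of unweighted phylogenies with $k\le n^{1/c}$ and $b\ge n/2$, and let $d$ be their nni-distance.
\begin{enumerate}
\item[(a)] Under the UGC, it is NP-hard to distinguish $d\le(1+\varepsilon)n$ from $d\ge(2-\varepsilon)n$.
\item[(b)] Without any assumption, it is NP-hard to distinguish $d\le(1+1/\sqrt2+\varepsilon)n$ from $d\ge(2-\varepsilon)n$. Hence every constant ratio below $4-2\sqrt2$ is NP-hard.
\end{enumerate}
\end{Thm}

Unit weights are a special case of the weighted nni-distance of \cite{DHJ00,GH12}, so both bounds apply to that problem as well.

\begin{Cor}\label{cor:two}
Assume the UGC and ${\rm P}\ne{\rm NP}$, and consider unweighted phylogenies.
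\begin{enumerate}
\item[(a)] The least constant $\alpha$ for which some polynomial-time algorithm always returns a value between $d$ and $\alpha d+{\rm poly}(k)$ is $\alpha=2$.
\item[(b)] Fix $0<\gamma<1$. On pairs with $k\le b^\gamma$, every constant ratio above $2$ can be achieved in polynomial time, and no constant ratio below $2$ can.
\end{enumerate}
\end{Cor}
\begin{proof}
For large $c$, the instances of Theorem \ref{thm:hard}(a) satisfy $k\le b^\gamma$, and any given polynomial in $k$ is $o(n)$ on them. This proves both lower bounds. Theorem \ref{thm:approx} gives the upper bound in (a), and it gives the ratio $2+O(b^{\gamma-1}\log b)$ in (b). If this exceeds the desired ratio, then $b$ and $k$ are bounded by a constant, and Theorem \ref{thm:exact} applies.
\end{proof}

\subsection{Transferring Subtrees in Weighted Phylogenies}\label{sec:st}

We turn to the weighted model of \cite{DHJ99}. All edges, including the leaf edges, have nonnegative weights, and both trees have the same total weight. A \emph{transfer} detaches a subtree together with its attaching edge, and merges the two other edges at the old attachment node, adding their weights. It then reattaches the subtree at a point of any edge of the remaining tree, dividing that edge into two parts of nonnegative weight. Its cost is the weighted distance between the old and the new attachment point. Let $\dst$ be the infimum of the total cost of transforming one tree into the other.

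In this model weight can flow from one edge to another. As a result, the following ordering problem takes the place of feedback vertex sets. It is a weighted form of the direct energy barrier problem from RNA folding \cite{MTSC11}.

\begin{Def}
Let $G$ be a bipartite graph with nonempty parts $A,Z$ and positive vertex weights. For an order $a_1,\dots,a_m$ of $A$, let $A_i=\{a_1,\dots,a_i\}$, and let $Z_i$ consist of the vertices of $Z$ all of whose neighbors lie in $A_i$. The \emph{barrier} $\beta(G)$ is the minimum, over all orders, of
\[
\max\Big\{0,\ \max_{1\le i\le m}\big(\wt(A_i)-\wt(Z_{i-1})\big)\Big\}.
\]
\end{Def}

\begin{Lem}\label{lem:barrier}
If $\wt(A)\le\wt(Z)$, one can construct in polynomial time weighted phylogenies with distinct leaf labels such that $\dst(T_1,T_2)=\wt(Z)+\beta(G)$.
\end{Lem}
\begin{proof}
Take one taxon for each edge of $G$, two private taxa for each vertex, and one further taxon $o$. Let $Y_v$ consist of the private taxa of $v$ and the taxa of the edges at $v$. For distinct vertices $v,w$, the splits $[Y_v]$ and $[Y_w]$ are incompatible if $v,w$ are adjacent. Otherwise $Y_v$ and $Y_w$ are disjoint.

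Let $T_1$ contain $[Y_a]$ with weight $\wt(a)$ for each $a\in A$, and give the leaf edge of $o$ the weight $\wt(Z)-\wt(A)$. Let $T_2$ contain $[Y_z]$ with weight $\wt(z)$ for each $z\in Z$. All other edges of both trees have weight zero.

\emph{Upper bound.} An nni-operation on an edge of weight zero is a transfer of cost zero. By Lemma \ref{lem:sort}, two trees that have the same splits of positive weight, with the same weights, are therefore at distance zero.

Suppose that all splits of positive weight come from a pairwise disjoint family among the sets $Y_v$ and $\{o\}$. Let $Y,Y'$ be two members of the family. At no cost we pass to a tree containing $[Y]$, $[Y']$ and $[Y\cup Y']$, in which the edges of $[Y]$ and $[Y']$ meet at a node. Sliding the third subtree at this node a distance $t$ towards $Y$ moves weight $t$ from $[Y]$ to $[Y']$, at cost $t$.

Take an optimal order of $A$. In phase $i$, move the weight of $[Y_{a_i}]$ to the splits $[Y_z]$ with $z\in Z_{i-1}$, never exceeding their target weights. Move any overflow to the leaf edge of $o$. The sets in use during this phase are pairwise disjoint. After the last phase, fill all remaining targets from the leaf edge of $o$.

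If $i$ is the last phase with an overflow, all targets in $Z_{i-1}$ are full at its end. The total overflow is then $\wt(A_i)-\wt(Z_{i-1})\le\beta(G)$. The total cost is $\wt(Z)$ plus the overflow.

\emph{Lower bound.} View a sequence of transfers as a continuous motion, with the cost spent so far as time. Let $\omega_t(\sigma)$ be the weight of the split $\sigma$ at time $t$, taken to be zero if $\sigma$ is absent. While an attachment point moves along an edge, one split gains weight at rate $1$ and another loses weight at rate $1$. When it passes a node, one split of weight zero is exchanged for another. So each $\omega_t(\sigma)$ is continuous and piecewise linear, and their sum is constant. The total cost is $\sum_\sigma g(\sigma)$, where $g(\sigma)$ is the sum of all gains of $\sigma$.

Put $r([Y_z])=g([Y_z])-\wt(z)$ for $z\in Z$, and $r(\sigma)=g(\sigma)$ for all other splits. Then $r\ge0$, and the cost is $\wt(Z)+\sum_\sigma r(\sigma)$.

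Order $A$ by the first time at which $[Y_a]$ has weight zero, and let $t>0$ be this time for $a_i$. A vertex $z\notin Z_{i-1}$ has a neighbor $a_j$ with $j\ge i$, whose split has positive weight throughout $[0,t)$. By incompatibility and continuity, $\omega_t([Y_z])=0$. Hence
\[
\omega_t(\sigma)-\omega_0(\sigma)\le
\begin{cases}
r(\sigma)-\wt(a)&\text{if }\sigma=[Y_a],\ a\in A_i,\\
r(\sigma)+\wt(z)&\text{if }\sigma=[Y_z],\ z\in Z_{i-1},\\
r(\sigma)&\text{otherwise.}
\end{cases}
\]
The left sides sum to zero, so $\sum_\sigma r(\sigma)\ge\wt(A_i)-\wt(Z_{i-1})$. This holds for every $i$, and therefore the cost is at least $\wt(Z)+\beta(G)$.
\end{proof}

\begin{Lem}\label{lem:clique}
Computing $\beta(G)$ is NP-hard, even if $\wt(A)\le\wt(Z)$.
\end{Lem}
\begin{proof}
We reduce from deciding whether a graph on $\nu$ vertices has a clique of size $q$. By adding isolated vertices, assume $\nu\ge2q$. Let $A$ be the vertex set, with unit weights. Let $Z$ be the set of all pairs of vertices, each adjacent to its two members. A pair has weight $\rho=2/(2q-1)$, increased by $\nu^{-3}$ if it is an edge. Then $\wt(Z)\ge\rho\binom{\nu}{2}\ge\nu$.

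Let $e(X)$ be the number of edges inside $X$. For every order and $0\le j<\nu$,
\[
\wt(A_{j+1})-\wt(Z_j)=h(j)-\nu^{-3}e(A_j),\qquad\text{where }h(j)=j+1-\rho\tbinom{j}{2}.
\]
Since $h(j+1)-h(j)=1-\rho j$, the value $h(q)$ exceeds every other value of $h$, including $h(0)=1$, by at least $1/(2q-1)$. This is more than $\nu^{-3}\binom{\nu}{2}$. So the maximum is positive and is attained at $j=q$. Thus $\beta(G)=h(q)-\nu^{-3}\max_{|X|=q}e(X)$, which decides the clique problem.
\end{proof}

\begin{Lem}\label{lem:sse}
Assume the SSEH and fix $0<\varepsilon<1/2$. For graphs with $\wt(A)=\wt(Z)=1$, it is NP-hard to distinguish $\beta(G)\le\varepsilon$ from $\beta(G)\ge1-\varepsilon$.
\end{Lem}
\begin{proof}
Manurangsi \cite[Lemma 4]{Man17} proves that, under the SSEH and for every $\delta>0$, the following two cases are NP-hard to distinguish for a hypergraph with edge set $E$.
\begin{enumerate}
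\item[(i)] The vertices can be split into two halves, each containing at least $(1/2-\delta)|E|$ hyperedges.
\item[(ii)] Every set of at most half of the vertices contains at most $\delta|E|$ hyperedges.
\end{enumerate}
Fix a constant $t$ with $t\delta<1$. Let $A$ and $Z$ be copies of $E^t$, each with uniform weights summing to $1$. Join two tuples if their hyperedges intersect in every coordinate.

In case (i), the tuples with some coordinate contained in neither half have weight at most $2t\delta$. The other tuples fall into $2^t$ classes according to the halves containing their coordinates. Each class has weight at most $(1/2+\delta)^t$, and no edge joins different classes. List the exceptional tuples of $A$ first, and then the classes one by one. When $a_i$ belongs to some class, $Z_{i-1}$ contains the copies of all earlier classes. Hence $\beta(G)\le2t\delta+(1/2+\delta)^t$.

In case (ii), we claim that any sets $X\subseteq A$ and $Y\subseteq Z$ of weight greater than $t\delta$ are joined by an edge. For $t=1$, each of the two families covers more than half of the vertices, so some two members intersect. For $t>1$, consider the first coordinates whose fiber in $X$ has density greater than $(t-1)\delta$. They form more than a $\delta$-fraction of $E$, and the same holds for $Y$. Choose an intersecting pair of such coordinates and apply induction to their fibers.

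Given any order, let $i$ be largest with $\wt(A\setminus A_{i-1})>t\delta$. Then $\wt(A_i)\ge1-t\delta$. No edge joins $A\setminus A_{i-1}$ to $Z_{i-1}$, so the claim gives $\wt(Z_{i-1})\le t\delta$. Thus $\beta(G)\ge1-2t\delta$. It remains to choose $t$ large and then $\delta$ small.
\end{proof}

Lemmas \ref{lem:barrier}, \ref{lem:clique} and \ref{lem:sse} together prove our last theorem.

\begin{Thm}\label{thm:st}
Computing the linear-cost subtree-transfer distance of phylogenies with nonnegative edge weights and distinct leaf labels is NP-hard. Under the SSEH, it is NP-hard to approximate within any constant ratio below $2$.
\end{Thm}

\section{Summary}

Contracting common chains reduces the unweighted nni-distance exactly to a weighted problem on $O(k)$ taxa, where $k$ is the TBR-distance. This gives a fixed-parameter algorithm, a formula in terms of feedback vertex sets, and the approximation guarantee $2d+O(k\log k)$. Under the UGC it is NP-hard to improve the factor $2$ in this guarantee. Under the SSEH the same holds for the known ratio $2$ for weighted linear-cost subtree transfer.

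We do not determine the best approximation ratio for the nni-distance when $k$ is comparable to $d$, and our algorithms do not cover the edge-weighted nni-distance. Two further questions are whether the exact algorithm can be improved to time $2^{O(k)}n^{O(1)}$, and whether the error in the feedback vertex set formula can be lowered to $O(k\log k)$.

\end{document}
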